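# Nearly Tight Sample–Gap Trade-offs for Zero-Sum Markov Games with a Fixed-Size State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how small a duality gap any algorithm can obtain from a state abstraction of a two-player zero-sum Markov game (TZMG) and $N$ simulator samples. The game has $n$ states and horizon $H=1/(1-\gamma)$, with $20\le n\le 2^H$. The given abstraction merges only states whose minimax Q-values differ by at most $\epsilon$. For fixed numbers of abstract states (at least ten) and actions (at least two per player), we show that the best worst-case expected gap is, up to logarithmic factors,

$$\min\Big\{H,\ \sqrt{nH^3/N},\ \big(\epsilon+\sqrt{H/N}\big)\big(H+H^2\min\{1,\sqrt{n/N}\}\big)\Big\}.$$

For Markov decision processes (MDPs) that also satisfy $n\ge H$, the same formula holds with the final $\sqrt{n/N}$ replaced by $n/N$. Thus a second player squares the number of samples per state needed to reduce the amplification of the abstraction error. In games, an abstraction with $\epsilon\ge\sqrt{1-\gamma}$ improves the worst-case rate by at most logarithmic factors, whatever the sample size.

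## 1 Introduction

Multi-agent reinforcement learning often models competition as a TZMG, and the cost of solving such a game grows with its number of states. State abstraction aims to avoid that cost by merging similar states and solving the smaller game.

Ishibashi, Abe, and Iwasaki (2025) analyzed abstractions that merge states whose minimax Q-values are within $\epsilon$. They proved that an equilibrium of the abstract game has duality gap at most $12\epsilon H^3$ in the ground game. A counterexample for their procedure would not settle how far this can be improved, because another procedure might use the same abstraction better. Conversely, a procedure with unlimited access to the ground game can solve it exactly. The question therefore depends on how much of the ground game one may inspect.

This paper answers it for every budget $N$ of simulator samples, when $20\le n\le2^H$. Our upper and lower bounds match up to logarithms and a polynomial in the numbers of abstract states and actions. Ignoring these factors, they have three consequences.

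- **An opponent squares the price of a smaller gap.** Let $0<\epsilon\le1/H$, $n\ge H/\epsilon^2$, and $1\le K\le H$. In games, the optimal gap is $\epsilon H^2/K$ at $N=nK^2$. In MDPs, it is already $\epsilon H^2/K$ at $N=nK$.
- **Abstraction stops helping at $\epsilon=H^{-1/2}$.** From this tolerance on, the optimal rate in games equals the rate without any abstraction.
- **A lossless abstraction has a statistical cost.** For $\epsilon=0$ and $n\ge H$, a gap $\eta<H$ takes $H^3/\eta^2+\min\{H^5/\eta^2,\sqrt{nH^5}/\eta\}$ samples. A game that really has a constant number of states needs only the first term.

The lower bound uses a turn-based game in which the opponent repeatedly steers play through one slightly biased chance state. The upper bound samples every state lightly and a few states heavily. It then replaces the rewards by surrogates that cancel most of the noise in the light samples.

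**Related Literature.** Abstraction by Q-values in MDPs is studied by Li, Walsh, and Littman (2006) and Abel, Hershkowitz, and Littman (2016). Both ends of our trade-off are familiar there. Aggregated value iteration can lose order $\epsilon H^2$ (Tsitsiklis and Van Roy 1996). Suitable weights (Van Roy 2006), or policy gradient under a stronger assumption (Russo 2020), give a loss linear in $H$. Dong, Van Roy, and Zhou (2019) obtain loss $O(\epsilon H)$ from a fixed initial state of an episodic MDP, with a sample size independent of $n$. Our lower bound for games also holds at a fixed initial state, so it rules out such a guarantee for the duality gap.

For games, Sandholm and Singh (2012) bound the loss of abstractions that approximately preserve rewards and transitions. Without abstraction, the rate $\sqrt{nH^3/N}$ is known for MDPs (Azar, Munos, and Kappen 2013) and TZMGs (Zhang et al. 2020; Yan et al. 2024). We know of no earlier bounds that trace the curve between the two ends, in either setting.

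Several of our tools are borrowed:

- hiding a reward at one leaf of a tree, as in Du et al. (2020);
- repeating one mistake through a loop, as in Tsitsiklis and Van Roy (1996);
- core sets (Yin et al. 2022) and their determinant bound (Abbasi-Yadkori, Pál, and Szepesvári 2011);
- variance weighting (Zhou, Gu, and Szepesvári 2021) and the total-variance argument (Azar, Munos, and Kappen 2013);
- taking the worst backup within a class, as in bounded-parameter MDPs (Givan, Leach, and Dean 2000).

## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Games

A TZMG $\mathcal M=\langle\mathcal S,\mathcal A_1,\mathcal A_2,P,R,\gamma\rangle$ has finite state and action sets, transition kernel $P$, and rewards $R(s,\boldsymbol a)\in[0,1]$ for $\boldsymbol a\in\mathcal A_1\times\mathcal A_2$. We write
$$n=|\mathcal S|,\qquad A=|\mathcal A_1||\mathcal A_2|,\qquad H=1/(1-\gamma).$$
A policy is a map $\pi_i:\mathcal S\to\Delta(\mathcal A_i)$. Player 1 maximizes the expected discounted reward $V^{\pi_1,\pi_2}(s)\in[0,H]$, and player 2 minimizes it.

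### 2.2 Nash Equilibrium

For a function $Q$ of states and action profiles, let $(\operatorname{val}Q)(s)$ be the value of the matrix game $Q(s,\cdot)$. The map $\operatorname{val}$ is monotone and 1-Lipschitz in the maximum norm $\|\cdot\|$. By Shapley (1953), the minimax values are the unique solution of
$$V^*=\operatorname{val}Q^*,\qquad Q^*=R+\gamma PV^*.\tag{1}$$
The duality gap of $\boldsymbol\pi=(\pi_1,\pi_2)$ is
$$\mathrm{GAP}(\boldsymbol\pi)=\max_{s,\pi_1',\pi_2'}\big(V^{\pi_1',\pi_2}(s)-V^{\pi_1,\pi_2'}(s)\big).$$

### 2.3 Learning from a Simulator

An algorithm with budget $N$ knows everything about $\mathcal M$ except $P$. It adaptively chooses at most $N$ pairs $(s,\boldsymbol a)$, observes a fresh sample from $P(\cdot|s,\boldsymbol a)$ for each, and outputs a policy profile. It may be randomized, and its computation is unrestricted.

We use the following case of the main theorem of Yan et al. (2024). It applies because their clipped concentrability coefficient is at most $A/(|\mathcal A_1|+|\mathcal A_2|)$ under uniform sampling.

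**Fact 1.** *Let $\gamma\ge1/2$, $\eta\in(0,H]$, $\rho\in(0,1)$, and $s\in\mathcal S$. Given $N\ge\tilde O(nAH^3/\eta^2)$ transitions from independent uniformly chosen pairs, the algorithm VI-LCB-Game returns a profile whose duality gap at $s$ is at most $\eta$ with probability at least $1-\rho$. The algorithm does not depend on $s$, and $\tilde O$ hides logarithms of $n,A,H,N,1/\rho$.*

## 3 State Abstraction

An aggregation function $\phi:\mathcal S\to\mathcal S_A$ partitions the ground states into nonempty classes $G_A(z)=\phi^{-1}(z)$, $z\in\mathcal S_A$. Ishibashi, Abe, and Iwasaki (2025) average rewards and transitions within each class and solve the resulting game. We allow any use of $\phi$. In particular, an algorithm observes ground states and may output policies that distinguish states of the same class.

Let $p(s,\boldsymbol a)\in\Delta(\mathcal S_A)$ be the law of $\phi(s')$ for $s'\sim P(\cdot|s,\boldsymbol a)$. For a distribution $p$ and a function $f$, we write $p\cdot f$ for the mean and $\sigma_p(f)$ for the standard deviation. The latter is a seminorm in $f$ and is at most $(\max f-\min f)/2$. The Hellinger distance is $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$.

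## 4 Abstraction Based on Minimax Values

### 4.1 The Smallest Achievable Duality Gap

We adopt the criterion of Ishibashi, Abe, and Iwasaki (2025).

**Assumption 1.** *Whenever $\phi(s)=\phi(s')$, we have $|Q^*(s,\boldsymbol a)-Q^*(s',\boldsymbol a)|\le\epsilon$ for all $\boldsymbol a$.*

Fix $n,m,\gamma,\epsilon$ and the action sets, and define
$$\mathcal G_N=\inf_{\text{algorithms}}\ \sup_{(\mathcal M,\phi)}\ \mathbb E\,[\mathrm{GAP}(\boldsymbol\pi)].$$
The algorithms have budget $N$ and are given $\phi$ and $\epsilon$. The supremum is over instances with $n$ states and $|\mathcal S_A|\le m$ that satisfy Assumption 1. Put
$$\tau=\epsilon+\sqrt{H/N},\qquad \xi=\min\{1,\sqrt{n/N}\},$$
$$F(x)=\min\big\{H,\ \sqrt{nH^3/N},\ \tau H(1+xH)\big\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The symbol $\Gamma$ denotes a factor at most $(mA\log(nHN))^{O(1)}$, which may change from line to line.

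**Theorem 1.** *Suppose $20\le n\le2^H$, $m\ge10$, and $|\mathcal A_1|,|\mathcal A_2|\ge2$. For all $\epsilon\ge0$ and $N\ge1$,*
$$\frac{F(\xi)}{\log n}\lesssim\mathcal G_N\le\Gamma F(\xi).$$

The consequences for games listed in Section 1 follow by evaluating $F$.

1. Let $0<\epsilon\le1/H$, $n\ge H/\epsilon^2$, and $N=nK^2$ with $1\le K\le H$. Then $\tau\asymp\epsilon$ and $F(\xi)\asymp\epsilon H^2/K$.
2. If $\epsilon\ge H^{-1/2}$, the third term of $F(\xi)$ is at least $H^{3/2}\xi$. Hence $F(\xi)=\min\{H,\sqrt{nH^3/N}\}$ for every $N$. The threshold is sharp when $n\ge H$: at $N=nH^2$ we have $F(\xi)\le2\epsilon H+2$, compared with $\sqrt H$ without abstraction.
3. Let $\epsilon=0$, $n\ge H$, and $0<\eta<H$. The least $N$ with $F(\xi)\le\eta$ is of order $H^3/\eta^2+\min\{H^5/\eta^2,\sqrt{nH^5}/\eta\}$.

### 4.2 Proofs for Theorem 1

**Proof of Theorem 1.** The proof rests on two lemmas, both in the setting of the theorem.

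**Lemma 1.** *There is a family of turn-based games satisfying Assumption 1, with a common reward function, a common ten-class abstraction, and a common state $s_0$, such that every algorithm with budget $N$ has, in some member of the family,*
$$\mathbb E\Big[V^*(s_0)-\min_{\pi_2'}V^{\pi_1,\pi_2'}(s_0)\Big]\gtrsim F(\xi)/\log n.$$

**Lemma 2.** *Some algorithm with budget $N$ has $\mathbb E[\mathrm{GAP}(\boldsymbol\pi)]\le\Gamma\tau H(1+\xi H)$ on every instance.*

Lemma 1 gives the lower bound, since $\max_{\pi_1'}V^{\pi_1',\pi_2}\ge V^*$.

For the upper bound, every profile has gap at most $H$. Fact 1 with $\rho=1/(nN)$ and a union bound over states gives expected gap at most $\Gamma\sqrt{nH^3/N}$. Lemma 2 supplies the third term. All three bounds depend only on known parameters, so the algorithm can choose the best. ∎

**Proof of Lemma 1.**

*Encoding rewards in transitions.* We describe an auxiliary game with $n-2$ states, discount $\lambda=\gamma^2$, kernel $P'$, and rewards $r\in[-\frac12,\frac12]$. The actual game adds two absorbing states, *win* and *loss*, with rewards $1$ and $0$. Its reward at every other state is $\frac12$. From such a state it moves

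- to *win* with probability $(1+r(s,\boldsymbol a))/(2H)$,
- to *loss* with probability $(1-r(s,\boldsymbol a))/(2H)$,
- to $s'$ with probability $\gamma P'(s'|s,\boldsymbol a)$.

The Bellman equations show that an auxiliary value or Q-value $V'$ corresponds to the actual value $H/2+\gamma V'/2$, under every profile. Below, rewards and values are auxiliary unless stated otherwise.

Compare one actual sample under parameters $(0,P_0')$ with one under $(r,P')$. Their Kullback–Leibler divergence is
$$-\tfrac1{2H}\ln(1-r^2)+\gamma\,\mathrm{KL}(P_0'\|P')\ \le\ r^2/H+\mathrm{KL}(P_0'\|P').\tag{2}$$

*Parameters.* Let $k=\lfloor\log_2(n/10)\rfloor$. Set $j=k$ if $\epsilon\ge\sqrt{H/N}$, and $j=0$ otherwise. Define
$$\tau'=\max\{\epsilon,\sqrt{H/N}\},\qquad\mu=\min\{1,\sqrt{nH/N}\},\qquad\zeta=\xi/25,$$
$$\beta=\frac1{25}\min\Big\{\tau',\frac{\mu}{1+\xi H}\Big\},\qquad D=\frac{\lambda^j\beta}{1-\lambda^{j+1}}.$$
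Since $k+3\le H$, we have $\lambda^{k+3}\ge(1-1/H)^{2H}\ge1/16$. Together with $1/H\le1-\lambda^{j+1}\le2(j+1)/H$, this gives
$$\frac{\beta H}{32(j+1)}\le D\le\beta H,\qquad\zeta D\le\frac\mu{625}.\tag{3}$$

*The games.* Each player has actions $+$ and $-$; further actions are copies of $-$ and are counted as $-$. The reference game $\mathcal M_0$ has zero rewards and the following states, where $i\in\{1,\dots,2^k\}$ and $\omega\in\{+,-\}$.

- An *entry tree* is a complete binary tree of depth $k$, with root $s_0$ and leaves $x_i$. Player 2 chooses the child at each internal node.
- At $x_i$, player 1 chooses $\omega$ and play moves to $y_i^\omega$.
- From $y_i^\omega$, play moves to $x_i$ or $o_i^\omega$ with probability $\frac12$ each.
- At $o_i^\omega$, player 2 either returns to $x_i$ or leaves to the root of $T^\omega$.
- $T^\omega$ is a complete binary tree of depth $j$ controlled by player 2. Each leaf leads back to its root.

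Including *win* and *loss*, there are at most $10\cdot2^k\le n$ states. We pad with auxiliary states that loop to themselves with reward zero.

The ten classes are the internal entry nodes together with the padding, the five sets $\{x_i\}_i$, $\{y_i^+\}_i$, $\{y_i^-\}_i$, $\{o_i^+\}_i$, $\{o_i^-\}_i$, the trees $T^+$ and $T^-$, *win*, and *loss*.

For a sign $\theta$, an index $i$, and a leaf index $\ell$, the game $\mathcal M_{\theta,i,\ell}$ differs from $\mathcal M_0$ at two states:

- Leaf $\ell$ of $T^\theta$ pays $-\beta$.
- The state $y_i^\theta$ pays $-\zeta\lambda^2D$. It moves to $o_i^\theta$ with probability $\frac12-\zeta$ and to $x_i$ otherwise.

*Assumption 1 holds.* The root of $T^\theta$ has value $-D$, because $D=\lambda^j(\beta+\lambda D)$. For every $i'$, assign value $-\lambda D$ to $o_{i'}^\theta$ and $-\lambda^2D/2$ to $y_{i'}^\theta$. Assign zero to all other states outside $T^\theta$. These values solve (1). In particular, the two changes at $y_i^\theta$ cancel:
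$$-\zeta\lambda^2D-(\tfrac12-\zeta)\lambda^2D=-\lambda^2D/2.$$
Thus $Q^*(\cdot,\boldsymbol a)$ is constant on every class except possibly $T^\theta$.

If $j=0$, that class is a single state. If $j=k$, its Q-values lie in $[-\lambda^{-j}D,-\lambda^{j+1}D]$. This interval has length $\beta(1-\lambda^{2j+1})/(1-\lambda^{j+1})\le2\beta$, so the actual Q-values differ by at most $\beta\le\epsilon$.

*The sign is hard to learn.* Let $N(s)$ count the samples taken at $s$, and let $\mathbb E_0$ denote expectation in $\mathcal M_0$. By (2) and the chain rule, the divergence from the algorithm's transcript in $\mathcal M_0$ to that in $\mathcal M_{\theta,i,\ell}$ is at most
$$\mathbb E_0[N(\text{leaf }\ell\text{ of }T^\theta)]\,\frac{\beta^2}H+\mathbb E_0[N(y_i^\theta)]\Big(4\zeta^2+\frac{\zeta^2D^2}H\Big).$$
Average over uniform $(\theta,i,\ell)$. Since $2^{k+1}\ge n/10$, the result is at most
$$\frac{N\beta^2}{2^{j+1}H}+\frac{10N}n\Big(4\zeta^2+\frac{\zeta^2D^2}H\Big)\le\frac{10}{625}+\frac{41}{625}<\frac18.\tag{4}$$
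For the first term we used $\beta\le\mu/25$ if $j=k$, and $\beta\le\sqrt{H/N}/25$ if $j=0$.

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Let $\chi=\pi_1(\theta|x_i)$. The average of $\mathbb E_0[\chi]$ over $\theta$ is $1/2$. Hence $\mathbb E[\chi]\ge1/4$ in some game $\mathcal M_{\theta,i,\ell}$.

*Exploiting the error.* In that game, let player 2 steer from $s_0$ to $x_i$. If she then follows a minimax policy, the value at $s_0$ is at most $-\chi\lambda^{k+3}D/2$.

If she instead always returns to $x_i$, successive visits are at most three steps apart. Each visit is followed by expected reward $-\chi\zeta\lambda^2D$, and no other rewards occur. The value at $s_0$ is then at most $-\chi\lambda^{k+3}\zeta D/(1-\lambda^3)$.

The minimax value of $s_0$ is zero, and $1-\lambda^3\le6/H$. Player 1 therefore loses at least a constant times $\chi D(1+\xi H)$, in the actual game as well. By (3), her expected loss is at least a constant times
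$$\frac{\beta H(1+\xi H)}{j+1}\asymp\frac{\min\{\tau H(1+\xi H),\,\mu H\}}{j+1}=\frac{F(\xi)}{j+1}.$$
Finally, $j+1\le\log_2n$. ∎

**Proof of Lemma 2.** We construct $\pi_1$ using at most $N/2$ samples. Exchanging the players and replacing $R$ by $1-R$ gives $\pi_2$. We may take $m=|\mathcal S_A|$.

Fix a representative $s_z$ of each class. Put $q^*(z,\boldsymbol a)=Q^*(s_z,\boldsymbol a)$ and $v^*=\operatorname{val}q^*$. Assumption 1 and (1) imply
$$|V^*(s)-v^*(\phi(s))|\le\epsilon,\qquad|q^*(\phi(s),\boldsymbol a)-R(s,\boldsymbol a)-\gamma\,p(s,\boldsymbol a)\cdot v^*|\le2\epsilon.\tag{5}$$
Within a class, the reward is therefore nearly a linear function of $p(s,\boldsymbol a)$. The algorithm learns this function and evaluates it at estimated transition vectors.

*Parameters.* Set
$$\iota=\ln(4nmAN),\quad J=1+\lceil m\log_2(1+nHN)\rceil,\quad L=\Big\lfloor\frac N{4nA}\Big\rfloor,\quad B=\Big\lfloor\frac N{4mAJ}\Big\rfloor,$$
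$$u=\sqrt{m\iota/B},\quad t=u+\min\{2,\sqrt{m\iota/L}\},\quad\alpha=\epsilon+u\sqrt H,\quad\delta=54H\alpha.$$
The minimum is read as $2$ when $L=0$. If $B=0$ or $\alpha>1$, then $\Gamma\tau\ge1$ and any output suffices. Otherwise
$$\alpha\le\min\{1,\Gamma\tau\},\qquad u\le\min\{1,\Gamma/\sqrt N\},\qquad u\le t\le\min\{3,\Gamma\xi\}.\tag{6}$$

*The algorithm.* To sample $(s,\boldsymbol a)$ *heavily* is to draw $B$ successors and form their empirical distribution $\hat p(s,\boldsymbol a)$ on $\mathcal S_A$. This is done at most once per pair.

1. Draw $L$ successors of every pair and form their empirical distribution $\bar p(s,\boldsymbol a)$ on $\mathcal S_A$. Choose it arbitrarily if $L=0$.

2. Sample each $(s_z,\boldsymbol a)$ heavily. Let $\tilde q,\tilde v$ be the minimax values of the $m$-state game with rewards $R(s_z,\boldsymbol a)$ and transitions $\hat p(s_z,\boldsymbol a)$. Define the tolerances
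$$\kappa(s,\boldsymbol a)=2\alpha+2u\big(\sigma_{\bar p(s,\boldsymbol a)}(\tilde v)+\delta+tH\big).$$

3. For each $(z,\boldsymbol a)$, start with $\Lambda=I_m/(mH^2)$ and scan the states $s\in G_A(z)$. Look for $p^\circ(s,\boldsymbol a)\in\Delta(\mathcal S_A)$ with
$$h(p^\circ,\bar p)\le t,\qquad(p^\circ)^\top\Lambda^{-1}p^\circ\le\kappa^2,\tag{7}$$
where the argument $(s,\boldsymbol a)$ is omitted. If none exists, call $s$ an *anchor*, sample $(s,\boldsymbol a)$ heavily, set $p^\circ=\hat p$, and add $\hat p\hat p^\top/\kappa^2$ to $\Lambda$.

4. For each $(z,\boldsymbol a)$, find $g_{z,\boldsymbol a}\in[-H,H]^m$ with $|R(s,\boldsymbol a)-\hat p(s,\boldsymbol a)\cdot g_{z,\boldsymbol a}|\le\kappa(s,\boldsymbol a)$ at all its anchors.

5. Let $q$ be the fixed point of the monotone $\gamma$-contraction
$$(\mathcal Tq)(z,\boldsymbol a)=\min\Big\{H,\ \tilde q(z,\boldsymbol a)+\delta,\ \min_{s\in G_A(z)}\big[p^\circ(s,\boldsymbol a)\cdot(g_{z,\boldsymbol a}+\gamma\operatorname{val}q)+2\sqrt J\kappa(s,\boldsymbol a)\big]\Big\}.$$
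Output as $\pi_1(\cdot|s)$ a maximin strategy of $q(\phi(s),\cdot)$.

The algorithm aborts with an arbitrary output if some $(z,\boldsymbol a)$ needs a $J$-th anchor or Step 4 is infeasible. It thus uses at most $nAL+mAJB\le N/2$ samples.

*The good event.* Imagine that light and heavy samples are drawn in advance for every pair. The Bernoulli divergence satisfies $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$. By Chernoff's bound, the square root of an empirical frequency from $l$ samples errs by more than $\sqrt{\iota/l}$ with probability at most $2e^{-\iota}$. A union bound shows that, with probability at least $1-1/N$, every pair satisfies
$$h(\hat p,p)\le u,\qquad h(\bar p,p)\le t-u.\tag{8}$$
We work on this event. The next four lemmas are proved in Appendix A.

**Lemma 3.** *If $h(p,p')\le d$ and $\max f-\min f\le M$, then*
$$|(p'-p)\cdot f|\le2d\,\sigma_p(f)+d^2M,\qquad\sigma_{p'}(f)\le\sigma_p(f)+dM.$$

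**Lemma 4.** *Let $P$ be a stochastic matrix, $\gamma\ge1/2$, and $U=(I-\gamma P)^{-1}$. Suppose $0\le f\le M$, $b\ge0$, and $f-\gamma Pf\le b$. Then the vector $\sigma(x)=\sigma_{P(\cdot|x)}(f)$ satisfies $\|U\sigma\|\le\sqrt{8HM\|Ub\|}$.*

**Lemma 5.** *On the event (8), $\|\tilde q-q^*\|\le\delta$.*

**Lemma 6.** *On the event (8), the algorithm does not abort, and every pair satisfies*
$$|p^\circ(s,\boldsymbol a)\cdot(g_{\phi(s),\boldsymbol a}+\gamma v^*)-q^*(\phi(s),\boldsymbol a)|\le2\sqrt J\kappa(s,\boldsymbol a).$$

We also use the following implication for nonnegative numbers:
$$X\le c+\sqrt{c'X}\ \Longrightarrow\ X\le2c+c'.\tag{9}$$

*One-step error.* Lemmas 5 and 6 give $\mathcal Tq^*\ge q^*$, and hence $q^*\le q\le\min\{H,\tilde q+\delta\}$. With $v=\operatorname{val}q$ and $e=v-v^*$, it follows that
$$0\le v\le H,\qquad0\le e\le2\delta,\qquad\|v-\tilde v\|\le\delta.$$
Write $p=p(s,\boldsymbol a)$ and define
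$$b(s,\boldsymbol a)=2\epsilon+4\sqrt J\kappa(s,\boldsymbol a)+4t\,\sigma_p(e)+8t^2\delta.$$
The fixed-point equation and Lemma 6 give $(q-q^*)(\phi(s),\boldsymbol a)\le\gamma p^\circ\cdot e+4\sqrt J\kappa$. Since $h(p^\circ,p)\le2t$, Lemma 3 yields
$$(q-q^*)(\phi(s),\boldsymbol a)\le\gamma\,p\cdot e+b(s,\boldsymbol a)-2\epsilon.\tag{10}$$
Combining this with (5),
$$q(\phi(s),\boldsymbol a)\le R(s,\boldsymbol a)+\gamma\,p\cdot v+b(s,\boldsymbol a).\tag{11}$$

Lemma 3 also gives $\sigma_{\bar p}(\tilde v)\le\sigma_p(v)+tH+\delta$. Moreover, $utH\le\alpha t\sqrt H\le\alpha+t^2\delta$. Therefore
$$b(s,\boldsymbol a)\lesssim\sqrt J\big(\alpha+(u+t^2)\delta+u\,\sigma_p(v)\big)+t\,\sigma_p(e).\tag{12}$$

*Summing the errors.* Fix any ground policy $\pi_2'$. Let $P^\pi,R^\pi,b^\pi$ be the averages of $P,R,b$ under $(\pi_1,\pi_2')$, and put $U=(I-\gamma P^\pi)^{-1}$ and $X=\|Ub^\pi\|$. Regard $v$ and $e$ as functions on $\mathcal S$ through $\phi$.

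Since $\pi_1$ is maximin for $q$, (11) gives $v-\gamma P^\pi v\le R^\pi+b^\pi$. Applying $U$ and using $V^*\le v+\epsilon$, we obtain
$$V^*-V^{\pi_1,\pi_2'}\le\epsilon+X.\tag{13}$$

Let $\sigma^\pi(f)(s)$ be the standard deviation of $f$ under $P^\pi(\cdot|s)$. By Jensen's inequality and the law of total variance, it is at least the action average of $\sigma_{p(s,\boldsymbol a)}(f)$. Lemma 4, applied to $v$ with the bound $1+b^\pi$, gives
$$u\|U\sigma^\pi(v)\|\le u\sqrt{8H^2(H+X)}\lesssim\alpha H+\alpha\sqrt{HX}.$$
Now average (12) over actions, apply $U$, and use (9) and $\alpha^2\le\alpha$:
$$X\lesssim JH\big(\alpha+(u+t^2)\delta\big)+t\,\|U\sigma^\pi(e)\|.\tag{14}$$

Since $\sigma^\pi(e)\le\delta$, (6) and (14) imply
$$X\lesssim JH(\alpha+t\delta)\le\Gamma\tau H(1+\xi H).$$
By (13), this bounds the loss of $\pi_1$ against every opponent at every state. Failure of (8) adds at most $H/N\le\tau H$ in expectation. Adding the corresponding bound for $\pi_2$ proves the lemma. ∎

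## 5 Extensions

To isolate the effect of the opponent, we next take $|\mathcal A_2|=1$. The game is then an MDP, and the duality gap is $\|V^*-V^{\pi_1}\|$. Let $\mathcal G_N^{\mathrm{MDP}}$ be the corresponding minimax quantity.

**Theorem 2.** *Suppose $\max\{20,H\}\le n\le2^H$, $m\ge10$, and $|\mathcal A_1|\ge2$. For all $\epsilon\ge0$ and $N\ge1$,*
$$\frac{F(\xi^2)}{\log n}\lesssim\mathcal G_N^{\mathrm{MDP}}\le\Gamma F(\xi^2).$$

The proof is in Appendix B. For $0<\epsilon\le1/H$, $n\ge H/\epsilon^2$, and $N=nK$ with $1\le K\le H$, we have $F(\xi^2)\asymp\epsilon H^2/K$. At $N=nH$, the optimal gap in this regime is therefore $\epsilon H$ in MDPs and $\epsilon H^{3/2}$ in games, up to factors $\Gamma$.

Both theorems use the algorithm of Lemma 2. In an MDP, the value error $e$ is nearly a submartingale along the learned policy, which limits its total variance. An opponent can make $e$ fall repeatedly by passing up gains. In Lemma 1, she does so whenever she returns from $o_i^\theta$ instead of leaving.

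## 6 Conclusion

For $20\le n\le2^H$, this paper characterizes the duality gap achievable from a minimax-value abstraction at every sample budget, and it separates games from MDPs when also $n\ge H$. The bounds are tight in $n$, $N$, $H$, and $\epsilon$ up to logarithms. They leave a polynomial factor in the numbers of abstract states and actions, and the algorithm needs to know $\epsilon$. Determining that factor and adapting to an unknown $\epsilon$ are natural next questions.

## Appendix A: Remaining Proofs for Theorem 1

### A.1 Proof of Lemma 3

Subtract a constant so that $p\cdot f=0$. Then $\|f\|\le M$. With $w=\sqrt{p'}-\sqrt p$, we have $p'-p=2\sqrt p\,w+w^2$ coordinatewise. Cauchy–Schwarz gives the first claim. For the second,
$$\sigma_{p'}(f)\le\|\sqrt{p'}f\|_2\le\|\sqrt pf\|_2+\|wf\|_2\le\sigma_p(f)+dM.\qquad∎$$

### A.2 Proof of Lemma 4

Coordinatewise, $f^2-(\gamma Pf)^2=(f-\gamma Pf)(f+\gamma Pf)\le2Mb$. Therefore
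$$\gamma^2\sigma^2=\gamma^2P(f^2)-(\gamma Pf)^2\le-(I-\gamma P)(f^2)+2Mb.$$
Applying the nonnegative matrix $U$ gives $U(\sigma^2)\le8M\,Ub$. Each row of $U$ sums to $H$, so $(U\sigma)^2\le H\,U(\sigma^2)$ by Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 5

Since $\alpha\le1$, we have $2\epsilon+u^2H\le2\alpha$. Write $\hat p=\hat p(s_z,\boldsymbol a)$. By (5), (8), and Lemma 3,
$$|q^*(z,\boldsymbol a)-R(s_z,\boldsymbol a)-\gamma\hat p\cdot v^*|\le2\alpha+2u\,\sigma_{\hat p}(v^*).\tag{15}$$

In the game of Step 2, let player 1 use maximin strategies of $q^*$ and player 2 use minimax strategies of $\tilde q$. Let $\hat P$ and $\hat r$ be the resulting kernel and reward vector, and put $b(z)=2\alpha+2u\,\sigma_{\hat P(\cdot|z)}(v^*)$. Averaging (15) over actions, and using the choice of strategies, gives
$$v^*\le\hat r+\gamma\hat Pv^*+b,\qquad\tilde v\ge\hat r+\gamma\hat P\tilde v.$$
Hence $v^*-\tilde v\le X$, where $X=\|(I-\gamma\hat P)^{-1}b\|$. Lemma 4, applied to $v^*$ with the bound $1+b$, yields
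$$X\le2\alpha H+2u\sqrt{8H^2(H+X)}\le8\alpha H+6\alpha\sqrt{HX}.$$
By (9), $X\le52\alpha H$.

Exchanging the players replaces $R$ by $1-R$ and each value function $f$ by $H-f$. This preserves (15), so $\tilde v-v^*\le52\alpha H$ as well. A final use of (15) gives
$$\|\tilde q-q^*\|\le2\alpha+uH+52\alpha H\le\delta.\qquad∎$$

### A.4 Proof of Lemma 6

Fix $(z,\boldsymbol a)$ and consider Step 3 without the abort rule. By (8), each $\hat p$ satisfies the first condition in (7). At an anchor it must therefore violate the second, so the update multiplies $\det\Lambda$ by
$$1+\hat p^\top\Lambda^{-1}\hat p/\kappa^2>2.$$
Since $\kappa^2\ge u^2H\ge H/N$, the trace of $\Lambda$ grows from $1/H^2$ to at most $1/H^2+nN/H$. By the arithmetic–geometric mean inequality, the determinant grows by a factor at most $(1+nHN)^m$. There are thus at most $J-1$ anchors.

After its own update, an anchor satisfies (7) by the Sherman–Morrison formula. The matrix $\Lambda$ only increases in the positive semidefinite order. Hence every $p^\circ(s,\boldsymbol a)$ with $s\in G_A(z)$ satisfies (7) with the final $\Lambda$.

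Let $g^*=q^*(z,\boldsymbol a)\mathbf 1-\gamma v^*\in[-H,H]^m$. At each anchor, (5) and Lemmas 3 and 5 give
$$|R-\hat p\cdot g^*|\le2\alpha+2u\,\sigma_p(v^*)\le2\alpha+2u\big(\sigma_{\bar p}(\tilde v)+\delta+tH\big)=\kappa.$$
So Step 4 is feasible.

The difference $f=g_{z,\boldsymbol a}-g^*$ satisfies $\|f\|\le2H$, and $|\hat p\cdot f|\le2\kappa$ at every anchor. Thus $f^\top\Lambda f\le4+4(J-1)=4J$. Cauchy–Schwarz and (7) give $|p^\circ\cdot f|\le2\sqrt J\kappa$ at every state of the class. The claim follows because $p^\circ\cdot(g^*+\gamma v^*)=q^*(z,\boldsymbol a)$. ∎

## Appendix B: Proofs for Theorem 2

### B.1 Upper Bound

The first two terms of $F$ are obtained as in Theorem 1. For the third, use the algorithm and notation of Lemma 2.

In an MDP, $v(z)$ is the average of $q(z,\cdot)$ under $\pi_1$, while $v^*(z)$ is at least the corresponding average of $q^*(z,\cdot)$. Averaging (10) therefore gives
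$$e-\gamma P^\pi e\le b^\pi.$$
Lemma 4 now implies $\|U\sigma^\pi(e)\|\le4\sqrt{H\delta X}$. Substituting into (14) and applying (9),
$$X\lesssim JH\big(\alpha+(u+t^2)\delta\big).$$

If $N\le n$, then $u\le1=\xi^2$. Otherwise, $n\ge H$ gives $1/\sqrt N\le\xi/\sqrt H\le\xi^2+1/H$. In both cases, (6) yields $u+t^2\le\Gamma(\xi^2+1/H)$. Thus $X\le\Gamma\tau H(1+\xi^2H)$. Inequality (13), together with the contribution $H/N$ from the failure of (8), completes the proof. ∎

### B.2 Lower Bound

Keep the encoding, the parameters $k,j,\tau',\mu$, and the formula for $D$ from the proof of Lemma 1. Now set
$$\zeta=\frac{\xi^2}{100},\qquad\beta=\frac1{25}\min\Big\{\tau',\frac\mu{1+\xi^2H}\Big\},\qquad W=\frac{\lambda\zeta D}{1-\lambda(1-\zeta)}.$$
The bounds (3) still hold.

*The MDPs.* The reference MDP $\mathcal M_0$ has zero rewards. It contains the trees $T^\pm$, now controlled by player 1, states $x_0,\dots,x_{2^k}$, and padding. At $x_0$, action $\omega$ leads to the root of $T^\omega$. At $x_i$ with $i\ge1$, it leads there with probability $\zeta$ and otherwise stays at $x_i$. The classes are $\{x_0\}$, $\{x_i\}_{i\ge1}$, the two trees, the padding, *win*, and *loss*.

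For $i\ge1$, the MDP $\mathcal M_{\theta,i,\ell}$ makes two changes:

- Leaf $\ell$ of $T^\theta$ pays $+\beta$.
- The state $x_i$ always stays in place. It pays $(1-\lambda)W$ for action $\theta$ and $(1-\lambda)W-\lambda\zeta D$ for the other action.

Both rewards at $x_i$ have absolute value at most $\zeta D$, since $0\le(1-\lambda)W\le\lambda\zeta D$.

The roots of $T^\theta$ and $T^{-\theta}$ have values $D$ and $0$. Every $x_{i'}$ with $i'\ge1$, including $x_i$, has Q-value $W$ for action $\theta$ and $W-\lambda\zeta D$ for the other action. The spread of Q-values on $T^\theta$ is the same as before. Hence Assumption 1 holds.

*The loss.* A policy loses at least $\pi_1(-\theta|x_0)\lambda D$ at $x_0$. It loses exactly $\pi_1(-\theta|x_i)\lambda\zeta D/(1-\lambda)$ at $x_i$. Define $\chi=\pi_1(-\theta|x_0)$ if $\xi^2H\le1$, and $\chi=\pi_1(-\theta|x_i)$ otherwise. By (3),
$$\mathrm{GAP}\gtrsim\chi D(1+\xi^2H)\gtrsim\chi\,F(\xi^2)/\log n.\tag{16}$$

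*The sign is hard to learn.* Let $\mathcal M'_{\theta,i,\ell}$ have the auxiliary rewards of $\mathcal M_{\theta,i,\ell}$ and the auxiliary kernel of $\mathcal M_0$. As in (4), the average divergence from the transcript in $\mathcal M_0$ to that in $\mathcal M'_{\theta,i,\ell}$ is at most
$$\frac{10}{625}+\frac{20N\zeta^2D^2}{nH}\le\frac1{50}.$$
The average total variation distance is therefore at most $1/10$.

Let $E_i$ be the event that no sample taken at $x_i$ returns the root of a tree. In $\mathcal M_0$, its complement has probability at most $\zeta\,\mathbb E_0[N(x_i)]$. The average of this over $i$ is at most $20\zeta N/n\le1/5$.

Every transcript in $E_i$ is at least as likely in $\mathcal M_{\theta,i,\ell}$ as in $\mathcal M'_{\theta,i,\ell}$. Averaging over $(\theta,i,\ell)$, we obtain
$$\operatorname{avg}\mathbb E_{\mathcal M_{\theta,i,\ell}}[\chi]\ \ge\ \operatorname{avg}\mathbb E_{\mathcal M'_{\theta,i,\ell}}[\chi\mathbf 1_{E_i}]\ \ge\ \frac12-\frac15-\frac1{10}=\frac15.$$
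Together with (16), this proves the lower bound. ∎
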